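# A short proof that low rank is enough for the neural tangent kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random-feature network with low-rank bottlenecks (RF-LR) keeps its feature directions fixed and trains a readout of dimension $r$ in each layer. Aiad, Yang and Zhang show that its mean three-layer neural tangent kernel (NTK) has the same reproducing kernel Hilbert space (RKHS) as the shallow ReLU kernel. Their argument uses the Fisher and Kibble distributions, a hypergeometric expansion, and the Bietti–Bach eigenvalue theorem.

We give a proof that needs none of these. Exchanging two expectations evaluates the mean kernel exactly, and the arcsine series then identifies its RKHS. The proof covers every $r\ge1$, with constants independent of the input dimension. We also prove their depth-scaling theorem from scratch, with constants uniform in $r$. A separate argument in the appendix extends the RKHS theorem to every depth, which they left open.

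**Keywords** Neural Tangent Kernel · Low Rank · Random Features · RKHS · Depth Scaling

## 1 Introduction

A wide network trained in the lazy regime performs kernel regression with its NTK [2]. The RKHS of that kernel is therefore the natural function class of the network. Forcing each layer through $r$ coordinates saves parameters, and the title result of Aiad, Yang and Zhang [1, Corollary 5.2] says that, for the mean three-layer kernel, it costs no functions. Their other principal result [1, Theorem 4.1] describes how a deterministic proxy for the kernel flattens with depth.

The question behind this paper is: *how much must one know about the distribution of the bottleneck to identify the RKHS?* One needs only that a fixed linear functional of a Gaussian vector is Gaussian. Each neuron reads the bottleneck through one such functional, so the rank disappears from the mean except in explicit prefactors.

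### 1.1 Related work

The only earlier proof of the RF-LR theorem that we know is that of [1]. It integrates $\arccos$ against Fisher's density near $\rho=1$, using a connection formula for ${}_2F_1$ and a Beta integral. It then invokes Bietti and Bach [3], whose theorem converts differentiable expansions at both endpoints $\pm1$ into spherical-harmonic eigenvalue asymptotics.

For full-width networks, Chen and Xu [4] compare RKHSs through Taylor coefficients of order $n^{-3/2}$, and we borrow this idea. They obtain the coefficients by complex singularity analysis and take one inclusion from Geifman et al. [5]. Here both inclusions can be read from an explicit series.

The averaging step has classical roots. The first identity of Lemma 4.1 is Harley's theorem that the arcsine of a Gaussian sample correlation is unbiased [6]; Daniels and Kendall gave a short proof [7]. The second is in the spirit of the fact that a Gaussian linear layer preserves mean covariance at any width (see, e.g., [8]). Our observation is that these identities remove the analytic part of the proof in [1].

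For depth scaling, [1] relies on the refined estimates of Terjék and González-Sánchez [9]. We need only the leading asymptotic, due to Hayou, Doucet and Rousseau [10], and we include its standard proof.

The paper contains three results.

- **Depth scaling.** The depth-scaling theorem follows from that asymptotic and one induction (Theorem 3.1).
- **Three-layer RKHS.** The main theorem follows from Fubini's theorem and a comparison of power series (Theorem 4.2).
- **Arbitrary depth.** The mean kernel has the same RKHS at every depth and rank (Theorem 4.3). The first two proofs do not use this extension.

As in [1], these are statements about kernels defined by an infinite-width recursion. We take that recursion as the definition and use no lemma of [1].

## 2 Network definition and kernels

### 2.1 Architecture and recursion

Let $x,y\in\mathbb S^{d-1}$, $d\ge2$, and put $\rho=\langle x,y\rangle$. With $\sigma(u)=\max(u,0)$ and $h^{(0)}(x)=x$, the layers are
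$$
h^{(\ell)}(x)=\frac1{\sqrt N}\sum_{j=1}^N A_j^{(\ell)}\,\sigma\big(w_j^{(\ell)\top}h^{(\ell-1)}(x)\big)+c^{(\ell)}\in\mathbb R^r .
$$
The Gaussian directions $w_j^{(\ell)}$ are frozen, while $A^{(\ell)}$ and $c^{(\ell)}$ are trained.

For standard Gaussians $Z,Z'$ with correlation $\rho$, the arc-cosine kernels [11] are
$$
\begin{aligned}
\dot s(\rho)&=\mathbb P(Z>0,\ Z'>0)=\frac12-\frac{\arccos\rho}{2\pi},\\
s(\rho)&=\mathbb E\,\sigma(Z)\sigma(Z')=\rho\,\dot s(\rho)+\frac{\sqrt{1-\rho^2}}{2\pi}.
\end{aligned}\tag{1}
$$
They satisfy $s'=\dot s$. The correlation map $\varrho=2s$ is therefore convex and strictly increasing, with $\varrho(-1)=0$ and $\varrho(1)=1$. Moreover,
$$
\varrho(\cos\theta)-\cos\theta=\frac{\sin\theta-\theta\cos\theta}{\pi}>0\qquad(0<\theta\le\pi).\tag{2}
$$

For $\ell\ge2$, write $X=h^{(\ell-1)}(x)$, $Y=h^{(\ell-1)}(y)$ and $\hat\rho=\cos\angle(X,Y)$. With an independent $w\sim\mathcal N(0,I_r/r)$, the base and derivative kernels are
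$$
\begin{aligned}
\Sigma^{(\ell)}&=\mathbb E_w\,\sigma(w^\top X)\sigma(w^\top Y)=\frac{\|X\|\|Y\|}{r}\,s(\hat\rho),\\
\dot\Sigma^{(\ell)}&=\mathbb P_w(w^\top X>0,\ w^\top Y>0)=\dot s(\hat\rho).
\end{aligned}\tag{3}
$$
The definition of $\dot\Sigma^{(\ell)}$ in [1] includes a factor $\|w\|^2$. It has mean one and is independent of the two signs, so it changes nothing. With $\Sigma^{(1)}=s(\rho)$, the RF-LR kernel is
$$
\Theta^{(1)}=1+\Sigma^{(1)},\qquad
\Theta^{(\ell)}=1+\frac1r\Theta^{(\ell-1)}\dot\Sigma^{(\ell)}+\frac1r\Sigma^{(\ell)}.\tag{4}
$$

### 2.2 Proxy, mean and shallow kernels

**Proxy kernel.** Given $\rho_1$, let $\rho_{k+1}=\varrho(\rho_k)$. The proxy of [1, (84)] is
$$
\Theta_1(\rho_1)=1+s(\rho_1),\qquad
\Theta_k(\rho_1)=1+\frac1r\Theta_{k-1}(\rho_1)\dot s(\rho_k)+\frac1r s(\rho_k).\tag{5}
$$

**Mean three-layer kernel.** In [1, Section 5], $X$ and $Y$ are rank-$r$ Gaussian projections of $x$ and $y$. Thus the pairs $(X_i,Y_i)$, $1\le i\le r$, are independent standard Gaussian pairs with correlation $\rho$. The mean kernel is
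$$
\tilde\Theta^{(2)}(\rho)=1+\alpha\,(1+s(\rho))\,\mathbb E\,\dot s(\hat\rho)
+\beta\,\mathbb E\Big[\frac{\|X\|\|Y\|}{r}s(\hat\rho)\Big].\tag{6}
$$
Recursion (4) gives $(\alpha,\beta)=(1/r,1/r)$, while equations (10) and (78) of [1] use $(2/r,1/r)$ and $(2/r,1)$. We allow all $\alpha,\beta>0$.

**Shallow kernel.** The reference is the two-layer ReLU NTK with bias [3],
$$
K_{\rm sh}(\rho)=s(\rho)+(1+\rho)\dot s(\rho).
$$

**Comparing RKHSs.** Write $K\preceq K'$ if $K'-K$ is a positive semidefinite kernel on $\mathbb S^{d-1}$. We use Aronszajn's inclusion theorem [12]: if $0\preceq K\preceq CK'$, then
$$
\mathcal H_K\subseteq\mathcal H_{K'}\qquad\text{and}\qquad\|f\|_{K'}^2\le C\|f\|_K^2 .\tag{7}
$$

## 3 Depth scaling of the proxy kernel

**Theorem 3.1** (Depth scaling; [1, Theorem 4.1]). *Fix $\rho_1\in(-1,1)$. There are $c,C>0$, depending only on $\rho_1$, such that the following hold for all $r\ge1$ and $k\ge2$.*

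- *(**Alignment**) $c/k^2\le1-\rho_k\le C/k^2$.*
- *(**Saturation**) $|\Theta_k(\rho_1)-\Theta_\star|\le C/(rk)$, where $\Theta_\star=(2r+1)/(2r-1)$.*
- *(**Gap**) $c/(rk)\le\Theta_k(1)-\Theta_k(\rho_1)\le C/(rk)$.*

*Proof.* Put $\theta_k=\arccos\rho_k>0$. By (2), $\rho_k$ increases to the only fixed point of $\varrho$, which is $1$. Hence $u_k=\sqrt{2(1-\rho_k)}\sim\theta_k$. The right side of (2) is asymptotic to $\theta^3/(3\pi)$ as $\theta\to0$, so
$$
u_{k+1}^2=u_k^2\Big(1-\frac{2+o(1)}{3\pi}u_k\Big),
\qquad\text{whence}\qquad
\frac1{u_{k+1}}-\frac1{u_k}\to\frac1{3\pi}.
$$
Summing gives $\theta_k\sim u_k\sim3\pi/k$, which proves alignment.

Put $a=1/(2r)$ and $D_k=\Theta_k(1)$. Then $D_1=3/2$ and $D_k=1+a+aD_{k-1}$, so
$$
D_k=\Theta_\star+a^{k-1}\big(\tfrac32-\Theta_\star\big)\in[1,3].\tag{8}
$$
By (5), the gap $\Delta_k=D_k-\Theta_k(\rho_1)$ satisfies $\Delta_1=(1-\rho_2)/2$ and
$$
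\Delta_k=a\Big[\Big(1-\frac{\theta_k}\pi\Big)\Delta_{k-1}+\frac{\theta_k}{\pi}D_{k-1}+1-\rho_{k+1}\Big].\tag{9}
$$
All terms are nonnegative, so $\Delta_k\ge a\theta_k/\pi\ge c/(rk)$.

For the upper bound, note that $1-\rho_{k+1}\le1-\rho_k\le\theta_k$, and choose $M$ with $\theta_k\le M/(k+1)$ for all $k$. The inequality $\Delta_k\le4M/(k+1)$ holds at $k=1$. If it holds at $k-1$, then
$$
\Delta_k\le a(\Delta_{k-1}+2\theta_k)\le a\Big(\frac{4M}k+\frac{2M}{k+1}\Big)\le\frac{4M}{r(k+1)}.
$$
This closes the induction and proves the gap estimate. Saturation follows from that estimate and (8), since $a^{k-1}\le1/(rk)$ for $k\ge2$. □

**Consequence for conditioning.** Fix $r$ and multiply (9) by $k$. The upper and lower limits of the bounded sequence $k\Delta_k$ both solve $g=ag+3a\Theta_\star$. Thus
$$
k\Delta_k\to g=\frac{3(2r+1)}{(2r-1)^2},
$$
independently of $\rho_1$. For a fixed dataset with pairwise cosines in $(-1,1)$, the depth-$L$ proxy Gram matrix is therefore
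$$
D_L\mathbf 1\mathbf 1^\top-\frac gL(\mathbf 1\mathbf 1^\top-I)+o(1/L).
$$
Its compression to $\mathbf 1^\perp$ is $(g/L)(I+o(1))$, whose condition number tends to $1$. The separate claim $\kappa\ge\Omega(rL)$ in [1, Proposition 4.1] consequently fails as $L\to\infty$.

## 4 The RKHS of the mean kernel

**Roadmap.** Section 4.1 evaluates the two expectations in (6). Section 4.2 compares the resulting power series with $K_{\rm sh}$, which completes the proof of the main theorem. Section 4.3 states the extension to all depths.

### 4.1 Averaging over the bottleneck

**Lemma 4.1** (Exact means). *Let $r\ge1$, and let $(X_i,Y_i)_{i\le r}$ be independent standard Gaussian pairs with correlation $\rho\in[-1,1]$. Then*
$$
\mathbb E\,\dot s(\hat\rho)=\dot s(\rho),\qquad
\mathbb E\Big[\frac{\|X\|\|Y\|}{r}s(\hat\rho)\Big]=s(\rho).
$$

*Proof.* Write both quantities as expectations over $w$ using (3), and average over $(X,Y)$ first. For fixed $w\ne0$, the pair $(w^\top X,w^\top Y)/\|w\|$ is standard Gaussian with correlation $\rho$. By (1), the two averages are $\dot s(\rho)$ and $\|w\|^2s(\rho)$. Finally, $\mathbb E\|w\|^2=1$. □

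### 4.2 RKHS equivalence from the arcsine series

**Theorem 4.2** (Main theorem; [1, Corollary 5.2]). *For all $r\ge1$, $d\ge2$ and $\alpha,\beta>0$, the kernels $\tilde\Theta^{(2)}$ and $K_{\rm sh}$ have the same RKHS on $\mathbb S^{d-1}$. The norms are equivalent, with constants depending only on $\alpha$ and $\beta$.*

*Proof.* By Lemma 4.1,
$$
\tilde\Theta^{(2)}=1+\alpha(1+s)\dot s+\beta s.\tag{10}
$$
For power series with nonnegative coefficients, write $F\lesssim G$ if $CG-F$ has nonnegative coefficients for some $C>0$. This relation respects sums and products. Put
$$
R(\rho)=\sum_{n\ge0}(n+1)^{-3/2}\rho^n .
$$
Then $R^2\lesssim R$. Indeed, if $i+j=n$, one of the two indices is at least $n/2$, so the $n$th coefficient of $R^2$ is at most $2R(1)(n/2+1)^{-3/2}$.

The arcsine series gives
$$
\dot s(\rho)=\frac14+\frac1{2\pi}\sum_{j\ge0}\binom{2j}{j}\frac{\rho^{2j+1}}{4^j(2j+1)},
\qquad s(\rho)=\frac1{2\pi}+\int_0^\rho\dot s .
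$$
Since $4^{-j}\binom{2j}j\asymp(j+1)^{-1/2}$, we read off
$$
\dot s\lesssim R\lesssim(1+\rho)\dot s,\qquad 1+\rho\lesssim s\lesssim R .
$$
Hence both $K=\tilde\Theta^{(2)}$ and $K=K_{\rm sh}$ satisfy
$$
R\lesssim(1+\rho)\dot s\lesssim K\lesssim R+R^2\lesssim R.\tag{11}
$$
All these series converge absolutely on $[-1,1]$, and each $\rho^n=\langle x^{\otimes n},y^{\otimes n}\rangle$ is positive semidefinite. So $cK_{\rm sh}\preceq\tilde\Theta^{(2)}\preceq CK_{\rm sh}$ for some $c,C>0$, and (7) finishes the proof. □

**The reference kernel.** Appendix C.7 of [1] also uses the name "shallow ReLU kernel" for $K_\infty=1+2(1+s)\dot s+s$. This has the form (10), so the proof covers that reading too. The bias in $K_{\rm sh}$ cannot be dropped. The odd part of $s+\rho\dot s$ is $\rho/2$, so the only odd functions in its RKHS are linear.

**The constant $I(r)$.** Lemma 4.1 says that $\mathbb E\arccos\hat\rho=\arccos\rho$ in every dimension. In the expansion $\mathbb E\arccos\hat\rho\sim I(r)\sqrt{2(1-\rho)}$ of [1, Section 5.2], the constant is therefore $I(r)=1$, rather than of order $r^{-1/2}$. This correction does not affect the RKHS conclusion.

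### 4.3 Every depth

Now let the hidden layers be the infinite-width Gaussian processes of the network at the edge of chaos. Given the earlier layers, the $r$ coordinates of $h^{(\ell)}$ are independent centered Gaussian processes with covariance $2\Sigma^{(\ell)}$. Put $\bar\Theta^{(L)}=\mathbb E\,\Theta^{(L)}$.

In this model the first bottleneck has correlation $\varrho(\rho)$, whereas the projections in (6) have correlation $\rho$. The case $L=2$ below is thus the three-layer theorem under this other convention.

**Theorem 4.3** (All depths and ranks). *For all $L\ge2$, $r\ge1$ and $d\ge2$, the kernels $\bar\Theta^{(L)}$ and $K_{\rm sh}$ have the same RKHS on $\mathbb S^{d-1}$, with equivalent norms.*

*Proof.* See Appendix A. □

## 5 Conclusion and discussion

Averaging over one Gaussian bottleneck returns the arc-cosine kernels exactly. The three-layer theorem then reduces to the fact that sequences of order $n^{-3/2}$ are stable under convolution. With several bottlenecks the same averaging identity makes the angles a supermartingale, which is enough to identify the RKHS.

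These results concern mean kernels. They do not identify the RKHS of a single realization at finite rank. The constants in Theorem 4.3 also depend on $d$, and we do not know whether that dependence can be removed.

## References

[1] J. Aiad, H. Yang and S. Zhang. Low rank is enough for the neural tangent kernel: depth and rank commutes for lazy training. Preprint.

[2] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[3] A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021. arXiv:2009.14397.

[4] L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021. arXiv:2009.10683.

[5] A. Geifman, A. Yadav, Y. Kasten, M. Galun, D. Jacobs and R. Basri. On the similarity between the Laplace and neural tangent kernels. *NeurIPS*, 2020. arXiv:2007.01580.

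[6] B. I. Harley. Some properties of an angular transformation for the correlation coefficient. *Biometrika* 43, 1956.

[7] H. E. Daniels and M. G. Kendall. Short proof of Miss Harley's theorem on the correlation coefficient. *Biometrika* 45, 1958.

[8] L. Aitchison. Why bigger is not always better: on finite and infinite neural networks. *ICML*, 2020. arXiv:1910.08013.

[9] D. Terjék and D. González-Sánchez. MLPs at the EOC: Spectrum of the NTK. arXiv:2501.13225, 2025.

[10] S. Hayou, A. Doucet and J. Rousseau. On the selection of initialization and activation function for deep neural networks. arXiv:1805.08266, 2018.

[11] Y. Cho and L. K. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[12] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.

[13] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.* 9, 1942.

[14] D. Azevedo and V. A. Menegatto. Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere. *J. Approx. Theory* 177, 2014.

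## A Proof of the extension to every depth

We first show that bounds on $F(1)-F(1-t)$ suffice to compare a kernel $F$ with $K_{\rm sh}$. We then obtain such bounds from Lemma 4.1.

The one additional cited result is Schoenberg's theorem [13]. If $F$ is continuous on $[-1,1]$ and $F(\langle x,y\rangle)$ is positive semidefinite on spheres of every dimension, then $F$ is a power series with nonnegative summable coefficients.

### A.1 A comparison criterion

For $n\ge1$, put $p_n=(1+\rho)\rho^{n-1}$. The next lemma can also be extracted from the eigenvalue formula in [14]; we prove it directly.

**Lemma A.1** (Raising the degree). *If $n\le m\le Bn$, then $p_n\preceq e^{dB}p_m$.*

*Proof.* Let $J_{ij}=x_i\partial_j-x_j\partial_i$. For a polynomial $f$ and unit vectors $x,y$, differentiation gives
$$
\sum_{i<j}J_{ij}^xJ_{ij}^y\,f(\langle x,y\rangle)=(d-1)\rho f'(\rho)-(1-\rho^2)f''(\rho).
$$
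For $f=\rho^{n+1}$, the left side is $\sum_{i<j}\langle J^x_{ij}x^{\otimes(n+1)},J^y_{ij}y^{\otimes(n+1)}\rangle$, which is positive semidefinite. Thus $n\rho^{n-1}\preceq(n+d-1)\rho^{n+1}$, and so $p_n\preceq(1+d/n)p_{n+1}$. Iterating up to $m$ costs a factor at most $(1+d/n)^{m-n}\le e^{dB}$. □

**Proposition A.2** (Comparison criterion). *Let $F$ be positive semidefinite on every sphere, with $F(1)-F(1-t)\le C_0\sqrt t$ for $0<t\le1$.*

*(i) There is a constant $C$ such that $F\preceq CK_{\rm sh}$ on $\mathbb S^{d-1}$.*

*(ii) If also $F(1)-F(1-t)\ge c_0\sqrt t$ for $0<t\le1$, where $c_0>0$, then $K_{\rm sh}\preceq C'(1+\rho)F$ for some $C'$.*

*Proof.* The function $F$ is continuous at $1$, hence everywhere by the Cauchy–Schwarz inequality in its RKHS. Schoenberg's theorem gives $F=\sum_{n\ge1}a_n\rho^{n-1}$ with $a_n\ge0$. We apply the usual Tauberian truncation to
$$
F(1)-F(1-t)=\sum_n a_n\big(1-(1-t)^{n-1}\big).\tag{12}
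$$
For $t=1/m$ and $n\ge m\ge2$, the bracket is at least $1/2$. Hence, for some $C_1$,
$$
T_m:=\sum_{n\ge m}a_n\le C_1m^{-1/2}\qquad(m\ge1).
$$
By (11), we may replace $K_{\rm sh}$ in both claims by $Q=(1+\rho)R=\sum_m m^{-3/2}p_m$.

(i) Average Lemma A.1 over $n\le m<2n$ and sum over $n$:
$$
F\preceq\sum_n a_np_n\preceq e^{2d}\sum_m p_m\sum_{m/2<n\le m}\frac{a_n}{n}\preceq2^{3/2}C_1e^{2d}\,Q .
$$

(ii) Take $t=1/(bm)$ in (12), where $b\ge2$ is an integer. The bracket is at most $\min(1,nt)$, and $\sum_{n<m}na_n\le\sum_{j<m}T_j\le2C_1\sqrt m$. Splitting the sum at $m$ and $b^2m$ gives
$$
\frac{c_0}{\sqrt{bm}}\le\frac{2C_1}{b\sqrt m}+\sum_{m\le n<b^2m}a_n+\frac{C_1}{b\sqrt m}.
$$
Fix $b$ so large that $c_1=c_0/\sqrt b-3C_1/b>0$, and put $B=b^2$. The middle sum is then at least $c_1m^{-1/2}$. By Lemma A.1,
$$
c_1Q\preceq\sum_n a_n\sum_{n/B<m\le n}\frac{p_m}{m}\preceq Be^{dB}\sum_n a_np_n=Be^{dB}(1+\rho)F .\qquad\square
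$$

### A.2 Proof of Theorem 4.3

**Expansion.** Let $\hat\theta_k$ be the angle between $h^{(k-1)}(x)$ and $h^{(k-1)}(y)$; these vectors are almost surely nonzero. Put
$$
P_j=\prod_{k=j+1}^L2\dot\Sigma^{(k)}=\prod_{k=j+1}^L\Big(1-\frac{\hat\theta_k}{\pi}\Big),\qquad S_j=2\Sigma^{(j)}.
$$
By (4), $\bar\Theta^{(L)}$ is a linear combination, with positive coefficients, of $\mathbb EP_j$ and $\mathbb E[S_jP_j]$ for $1\le j\le L$. Each of these is a function of $\rho$ that does not depend on $d$. Each is positive semidefinite on every sphere, by (3) and the Schur product theorem. The terms with $j=1$ give
$$
\bar\Theta^{(L)}\succeq(2r)^{1-L}(1+s)\,\mathbb EP_1 .\tag{13}
$$

**One layer.** Let $\mathcal F_j$ be generated by the layers before $h^{(j)}$. By (3),
$$
S_j(x,y)=q_j\cos\phi_j,\qquad q_j=\sqrt{S_j(x,x)S_j(y,y)},\qquad\phi_j=\arccos\varrho(\cos\hat\theta_j).
$$
Apply Lemma 4.1 conditionally on $\mathcal F_j$, after normalizing the two variances. Together with (2), it gives
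$$
\mathbb E[\hat\theta_{j+1}\mid\mathcal F_j]=\phi_j\le\hat\theta_j,\qquad
\mathbb E[S_{j+1}\mid\mathcal F_j]=q_j\varrho(\cos\phi_j)\ge S_j ,\tag{14}
$$
with equality when $x=y$. Thus $\mathbb ES_j(x,x)=1$, and $\mathbb Eq_j\le1$ by Cauchy–Schwarz.

Let $\rho=1-t$ with $0<t\le1$. By (14), $\mathbb ES_j\ge\varrho(\rho)\ge1-t$, so $\mathbb E[q_j(1-\cos\phi_j)]\le t$. Since $\phi^2\le\pi^2(1-\cos\phi)$ on $[0,\pi]$, Cauchy–Schwarz yields
$$
\mathbb E[q_j\phi_j]\le\pi\sqrt t .\tag{15}
$$
In particular $\phi_1\le\pi\sqrt t$, because $q_1=1$.

**Upper bound.** We have $1-P_j\le\sum_{k=j+1}^L\hat\theta_k/\pi$, so (14) gives $\mathbb E[1-P_j\mid\mathcal F_j]\le L\phi_j/\pi$. By (15),
$$
\begin{aligned}
1-\mathbb EP_j&\le1-\mathbb EP_1\le L\sqrt t,\\
1-\mathbb E[S_jP_j]&\le t+\mathbb E[q_j(1-P_j)]\le(L+1)\sqrt t .
\end{aligned}
$$
Both kernels equal $1$ at $\rho=1$. Applying Proposition A.2(i) to each term gives $\bar\Theta^{(L)}\preceq CK_{\rm sh}$.

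**Lower bound.** Convexity gives $\varrho(1-t)\le1-t/2$, hence $\phi_1\ge\sqrt t$. Since $L\ge2$,
$$
1-\mathbb EP_1\ge\frac{\mathbb E\hat\theta_2}{\pi}=\frac{\phi_1}\pi\ge\frac{\sqrt t}\pi .
$$
Proposition A.2(ii) gives $K_{\rm sh}\preceq C'(1+\rho)\mathbb EP_1$. As $1+\rho\lesssim1+s$, inequality (13) yields $K_{\rm sh}\preceq C''\bar\Theta^{(L)}$. The theorem follows from (7). □

**Remark A.3** (Factorized expectation). Our proofs use the joint law of $(X,Y)$, whereas [1] treats the angle and the norms as independent. The RKHS in Theorem 4.2 is unchanged if the last expectation in (6) is replaced by $UV$, where $U=\mathbb E[\|X\|\|Y\|]/r$ and $V=\mathbb Es(\hat\rho)$. Both factors are positive semidefinite on every sphere, and
$$
1-U=\frac{\mathbb E(\|X\|-\|Y\|)^2}{2r}\le1-\rho,\qquad
\frac12-V\le\frac12\,\mathbb E\arccos\hat\rho=\frac12\arccos\rho .
$$
Proposition A.2(i) gives $0\preceq UV\preceq CK_{\rm sh}$, and the lower bound in (11) does not use this term.
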